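\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pw}[2]{\left\lfloor #1\right\rceil^{#2}}
\DeclareMathOperator{\sign}{sign}

\title{A Short Lyapunov Proof for Nested Homogeneous Controllers of Integrator Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Laghrouche, Harmouche and Chitour: a nested homogeneous feedback stabilizes the chain of $r$ integrators, with gains and a Lyapunov decay constant independent of the degree $\kappa\in[-1/r,0]$. The virtual controls are approximated by polynomials on a single box, and the gains are chosen so that the closed loop points into that box. The Lyapunov function is then the integral of a cut-off function along the dilations. No Lyapunov function is built for the shorter chains, and the fractional powers in the feedback are never differentiated. The proof applies to any compact set of degrees $\kappa\ge-1/r$ and of positive inner exponents, and to chains with bounded matched uncertainty.
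\end{abstract}

\section{Introduction}

Bringing a chain of integrators to rest in finite time is the basic problem of higher order sliding mode control. The usual tool is homogeneity, because an asymptotically stable homogeneous system of negative degree converges in finite time \cite{BB,Levant05}. In \cite{CP}, stabilizability of homogeneous systems was shown to persist when an integrator is added. An explicit nested feedback for chains of any length was given in \cite{Hong}. In \cite{LHC} (see also \cite{HLCH}), this feedback was modified, and the gains and the Lyapunov decay constant were shown to be selectable independently of the degree. This is the main theorem of \cite{LHC}. Uniformity matters when the degree is changed along the motion, as in \cite{LHC,CUB}.

The Lyapunov proofs in \cite{Hong,LHC} add one integrator at a time, and with it one term of the Lyapunov function. The same scheme is used in \cite{APA,DLL} and, in the most concise form known to us, in \cite{CZM}. A different route was taken in \cite{LevantQC,Levant17}, where large classes of recursive homogeneous controllers are proved stabilizing without any Lyapunov function. More recently, finite-time stabilizers were derived from optimal control problems in \cite{WCM}.

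Here we prove the theorem of \cite{LHC} from a sign condition near the faces of one box. The ingredients have precedents. Smooth approximation of a nonsmooth switching function, in order to trap trajectories near its zero set, is used in \cite{LevantQC}. Choosing successive high gains on a compact set is the method of semiglobal backstepping \cite{TP}. That a strictly invariant compact set forces a homogeneous vector field to be asymptotically stable is shown in \cite{BB}. The integral along dilations is due to Rosier \cite{Rosier}, who applied it to a Lyapunov function already known to exist. Our contribution is to apply that integral directly to a product of cut-off functions, which makes the recursive Lyapunov analysis unnecessary. No result of these papers is used in the proofs.

Section II states the problem and explains the idea. Section III contains the proof and treats the perturbed chain. Two controllers that switch their degree once are discussed in Section IV. Section V gives explicit formulas and an example, and Section VI concludes.

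\section{Problem Formulation, Motivation and Contribution}

\subsection{Problem formulation}

For $r\ge1$, the pure integrator chain is
\begin{equation}\label{pure}
\dot z=f(z,u):=(z_2,\dots,z_r,u),\qquad z\in\R^r,\ u\in\R,
\end{equation}
and the perturbed chain is
\begin{equation}\label{pert}
\dot z=f\big(z,\varphi(t)+\gamma(t)u\big),\qquad |\varphi(t)|\le\bar\varphi,\quad 0<\gamma_m\le\gamma(t)\le\gamma_M,
\end{equation}
with $\varphi$ and $\gamma$ measurable. Closed-loop solutions are Filippov solutions \cite{Filippov}. We write $\pw{x}{a}=|x|^a\sign(x)$, where $\pw{x}{0}=\sign(x)$ and $\sign(0)=[-1,1]$.

The feedbacks under study depend on gains $l_1,\dots,l_r>0$ and on a parameter
\[
\sigma=(\kappa,a_1,\dots,a_r)\in[-1/r,\infty)\times(0,\infty)^r .
\]
Put $p_i=1+(i-1)\kappa$, so that $p_1,\dots,p_r\ge1/r$ and $p_{r+1}\ge0$. The feedback is $\omega_\sigma:=v_r$, where
\begin{equation}\label{law}
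v_0=0,\qquad v_i=-l_iN_i,\qquad N_i=\pw{\pw{z_i}{a_i}-\pw{v_{i-1}}{a_i}}{p_{i+1}/(a_ip_i)} .
\end{equation}
The controller of \cite{LHC} corresponds to $a_i=c/p_i$. The problem is to find one set of gains, and Lyapunov functions with one decay constant, for a whole range of $\sigma$.

\subsection{Motivation behind working at a single scale}

Let $e_i:=z_i-v_{i-1}$ be the tracking errors. For $i<r$ one has, formally,
\[
\dot e_i=-l_iN_i+e_{i+1}-\dot v_{i-1},
\]
and $N_i$ has the sign of $e_i$. If $\dot v_{i-1}$ were locally bounded, a large $l_i$ would keep $e_i$ small. However, $v_{i-1}$ is in general not locally Lipschitz, as $v_1=-l_1\pw{z_1}{1+\kappa}$ shows for $\kappa<0$.

This obstacle disappears if $e_i$ only has to be kept below a fixed constant. Then $v_{i-1}$ may be replaced in the analysis by any smooth function within distance $1$ of it. Such a crude statement at one scale is enough, since homogeneity repeats it at every other scale.

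\subsection{Contribution}

At each order, the recursive Lyapunov proofs introduce a term of the form
\[
\int_{v_{i-1}}^{z_i}\big(\pw{s}{a}-\pw{v_{i-1}}{a}\big)\,ds .
\]
This term must be shown to be $C^1$ and of the right degree, which restricts the exponents. Its derivative contains cross terms of indefinite sign, which are absorbed by Young-type inequalities or by a domination lemma for homogeneous functions. The route of \cite{Levant17} avoids this, but to reach the theorem of \cite{LHC} it would have to be completed by a converse Lyapunov theorem and by an argument for uniformity in $\kappa$.

None of these steps occurs below. The recursion only chooses $l_i$ above the maximum of a continuous function, and carries no stability statement. The Lyapunov function is defined once, and each term of its derivative has the right sign separately. Uniformity in $\kappa$, the discontinuous case $\kappa=-1/r$ and the perturbed chain all come from the same inequality. In exchange, the Lyapunov function is a one-dimensional integral instead of an algebraic expression.

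\section{Controller Design}

We first fix some terminology, then treat the pure chain, and finally the perturbed chain.

\subsection{Useful definitions and facts}

\begin{defn}
The dilations are $\zeta_\epsilon z=(\epsilon^{p_1}z_1,\dots,\epsilon^{p_r}z_r)$, $\epsilon>0$. A function $h$ is homogeneous of degree $d$ if $h(\zeta_\epsilon z)=\epsilon^dh(z)$.
\end{defn}

Every $z\ne0$ is a dilate of a point of the Euclidean unit sphere $S$. The functions $e_i$ and $N_i$ depend only on $\sigma$, on $z_1,\dots,z_i$ and on the earlier gains $l_1,\dots,l_{i-1}$. Beyond this, we use only three properties, which are read off from \eqref{law}:
\begin{itemize}
\item[(F1)] $v_0,\dots,v_{r-1}$ are continuous in $(\sigma,z)$ and vanish at $z=0$;
\item[(F2)] on the set $\{e_i\ne0\}$, $N_i$ is continuous in $(\sigma,z)$, nonzero, and of the sign of $e_i$;
\item[(F3)] $e_i$ and $v_i$ are homogeneous of degrees $p_i$ and $p_{i+1}$.
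\end{itemize}

\begin{defn}
A number $u$ is \emph{admissible} at $z$ if either $e_r(z)=0$, or $e_r(z)\neq0$ and $u\sign(e_r(z))\le-l_r|N_r(z)|$.
\end{defn}

Thus an admissible input pushes in the direction of $\omega_\sigma$, and at least as hard. By (F3), if $u$ is admissible at $z$, then $\epsilon^{p_{r+1}}u$ is admissible at $\zeta_\epsilon z$. Since $p_{i+1}=p_i+\kappa$, we also have
\begin{equation}\label{scale}
\zeta_\epsilon f(z,u)=\epsilon^{-\kappa}f(\zeta_\epsilon z,\epsilon^{p_{r+1}}u).
\end{equation}
For a function $h$ differentiable in $z$, we write $\dot h=\nabla_zh\cdot f(z,u)$.

The following standard lemma serves only to translate the result into stability statements.

\begin{lemma}\label{lem}
Let $\rho$ be positive definite, homogeneous of degree one, and $C^1$ on $\R^r\setminus\{0\}$.
\begin{itemize}
\item[(a)] $\rho$ is continuous and radially unbounded. If $m>\max(p_1,\dots,p_r)$, then $\rho^m$ is $C^1$ on $\R^r$, with zero gradient at the origin.
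\item[(b)] Let $C>0$. Suppose that an absolutely continuous curve $z(t)$ satisfies $\frac{d}{dt}\rho\le-C\rho^{1+\kappa}$ at almost every time at which $z(t)\neq0$. Then $\rho(z(t))$ is nonincreasing. It vanishes for $t\ge\rho(z(0))^{|\kappa|}/(|\kappa|C)$ if $\kappa<0$, is at most $e^{-Ct}\rho(z(0))$ if $\kappa=0$, and is at most $(\kappa Ct)^{-1/\kappa}$ if $\kappa>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $z=\zeta_\epsilon z'$ with $z'\in S$. Then $\rho(z)=\epsilon\rho(z')$ and $\partial_i(\rho^m)(z)=\epsilon^{m-p_i}\partial_i(\rho^m)(z')$, which gives (a). For (b), integrate $\frac{d}{dt}(\rho^{-\kappa}/\kappa)\ge C$, or $\frac{d}{dt}\log\rho\le-C$ when $\kappa=0$, on the intervals where $\rho>0$.
\end{proof}

\subsection{Stabilization of the pure chain}

The result to be proved is the following.

\begin{theorem}[{\cite[Theorem 3]{LHC}}]\label{source}
Let $r\ge1$ and $c\ge1$. There exist $l_1,\dots,l_r,C>0$ such that, for every $\kappa\in[-1/r,0]$, the feedback \eqref{law} with $a_i=c/p_i$ globally asymptotically stabilizes \eqref{pure}, in finite time if $\kappa<0$. Moreover, the closed loop has a positive definite, homogeneous, $C^1$ Lyapunov function $V_\kappa$ with
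\[
\dot V_\kappa\le-C\,V_\kappa^{(c+1+\kappa)/(c+1)} .
\]
\end{theorem}

The condition $c\ge1$ is the condition $c\ge\max(p_1,\dots,p_r)$ of \cite{LHC}, since $\kappa\le0$. The particular exponents play no part in the argument, so we prove a more general statement.

\begin{theorem}\label{main}
Let $\Sigma\subset[-1/r,\infty)\times(0,\infty)^r$ be compact. There exist $l_1,\dots,l_r,C>0$ and, for each $\sigma\in\Sigma$, a positive definite function $\rho_\sigma$, homogeneous of degree one and smooth away from the origin, such that
\begin{equation}\label{decay}
\dot\rho_\sigma\le-C\rho_\sigma^{1+\kappa}\qquad\text{for every $z\ne0$ and every $u$ admissible at $z$.}
\end{equation}
The map $(\sigma,z)\mapsto\rho_\sigma(z)$ is continuous on $\Sigma\times(\R^r\setminus\{0\})$.
\end{theorem}

\begin{proof}
\emph{Step 1: the box and the gains.} Start with $K_0=\Sigma$ and $P_0=0$. At stage $i\le r$ we are given $l_1,\dots,l_{i-1}$, a compact set $K_{i-1}\subset\Sigma\times\R^{i-1}$, and a polynomial $P_{i-1}(\sigma,z_1,\dots,z_{i-1})$ with $|P_{i-1}-v_{i-1}|\le1$ on $K_{i-1}$. Put
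\[
y_i=z_i-P_{i-1},\qquad K_i=\{(\sigma,z_1,\dots,z_i)\in K_{i-1}\times\R:\ |y_i|\le3\}.
\]
Then $K_i$ is compact, and
\begin{equation}\label{close}
|y_i-e_i|\le1\quad\text{on }K_{i-1}\times\R .
\end{equation}
By \eqref{close} and (F2), $N_i$ is continuous, nonzero and of the sign of $y_i$ on the compact set $K_i\cap\{|y_i|\ge2\}$. Also, $\dot P_{i-1}=\sum_{j<i}z_{j+1}\,\partial P_{i-1}/\partial z_j$ is a polynomial in $(\sigma,z_1,\dots,z_i)$. We can therefore choose $l_i$ so that
\begin{equation}\label{gain}
l_i|N_i|\ge|\dot P_{i-1}|+5\quad\text{on }K_i\cap\{|y_i|\ge2\}.
\end{equation}
If $i<r$, then (F1) and the Weierstrass approximation theorem give a polynomial $P_i$ with $|P_i-v_i|\le1$ on $K_i$, and we pass to the next stage.

Now take a point of the box $K_r=\{|y_1|,\dots,|y_r|\le3\}$, an admissible $u$, and an index $i$ with $|y_i|\ge2$. Then $\sign(y_i)\dot z_i\le-l_i|N_i|+4$. For $i<r$, this holds because $\dot z_i=v_i+e_{i+1}$ and $|e_{i+1}|\le4$ by \eqref{close}. For $i=r$, it holds by admissibility. Together with \eqref{gain}, this gives
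\begin{equation}\label{inward}
\sign(y_i)\,\dot y_i\le-1\quad\text{on }K_r\cap\{|y_i|\ge2\}.
\end{equation}

\emph{Step 2: a cut-off of the box.} Fix a smooth $\psi:\R\to[0,1]$ equal to $1$ on $[-2,2]$ and to $0$ outside $(-3,3)$, with $s\psi'(s)<0$ for $2<|s|<3$. On $\Sigma\times\R^r$, define
\[
b=\prod_{i=1}^r\psi(y_i),\qquad g=\sum_{i=1}^r|\psi'(y_i)|\prod_{j\ne i}\psi(y_j).
\]
Note that $g>0$ wherever $0<b<1$. The coefficient of $\dot y_i$ in $\dot b$ vanishes outside $K_r\cap\{|y_i|\ge2\}$. On that set, $\psi'(y_i)\dot y_i\ge|\psi'(y_i)|$ by \eqref{inward}. Hence
\begin{equation}\label{bump}
\dot b\ge g\ge0\quad\text{everywhere, for every admissible }u.
\end{equation}
Outside the compact set $K_r$ we have $b=g=0$. At $z=0$ all the $e_i$ vanish, so \eqref{close} gives successively $|y_1|,\dots,|y_r|\le1$. Thus $b=1$ and $g=0$ on a neighborhood of $\Sigma\times\{0\}$.

\emph{Step 3: integration along the dilations.} Omitting $\sigma$ from the notation, set
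\begin{equation}\label{rho}
\rho(z)=\int_0^\infty\big(1-b(\zeta_{1/\lambda}z)\big)\,d\lambda,\qquad
G(z)=\int_0^\infty\lambda^\kappa g(\zeta_{1/\lambda}z)\,d\lambda .
\end{equation}
Clearly $\rho(0)=0$. Let $z\ne0$. Since $p_1,\dots,p_r\ge1/r$, the pair $(b,g)$ at $\zeta_{1/\lambda}z$ equals $(0,0)$ for small $\lambda$ and $(1,0)$ for large $\lambda$, locally uniformly in $(\sigma,z)$. Therefore $\rho$ and $G$ are continuous on $\Sigma\times(\R^r\setminus\{0\})$, and $\rho$ is positive there and may be differentiated in $z$ under the integral any number of times. For some $\lambda$ we have $b(\zeta_{1/\lambda}z)=1/2$, so $G(z)>0$.

By \eqref{scale} and \eqref{bump}, for $u$ admissible at $z$,
\[
\dot\rho(z,u)=-\int_0^\infty\lambda^\kappa\,\dot b\big(\zeta_{1/\lambda}z,\lambda^{-p_{r+1}}u\big)\,d\lambda\le-G(z).
\]
Rescaling $\lambda$ in \eqref{rho} shows that $\rho$ and $G$ are homogeneous of degrees $1$ and $1+\kappa$. Hence \eqref{decay} holds with $C=\min_{\Sigma\times S}G/\rho^{1+\kappa}>0$.
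\end{proof}

\begin{proof}[Proof of Theorem \ref{source}]
Apply Theorem \ref{main} to $\Sigma=\{(\kappa,c/p_1,\dots,c/p_r):-1/r\le\kappa\le0\}$. The feedback is continuous on the open set $\{e_r\ne0\}$, so the Filippov inclusion reduces there to $\dot z=f(z,\omega_\sigma(z))$. On $\{e_r=0\}$, every value of $\dot z_r$ is admissible. Thus \eqref{decay} holds almost everywhere along every solution while $z\neq 0$, also when $\kappa=-1/r$. Lemma \ref{lem} gives the stability claims and shows that $V_\kappa=\rho_\sigma^{c+1}$ is $C^1$. Finally, $\dot V_\kappa\le-(c+1)CV_\kappa^{(c+1+\kappa)/(c+1)}$.
\end{proof}

\begin{rem}
By joint continuity, $\rho_\sigma$ lies on $S$ between two positive constants independent of $\sigma$. The uniformity of $C$ is therefore not produced by rescaling the Lyapunov functions.
\end{rem}

\begin{rem}
Hong's controller \cite{Hong}, in the uniform version quoted as \cite[Theorem 2]{LHC}, is covered as well. For $r\ge2$ and $|\kappa|\le1/r$, one has $2+\kappa-p_i=1-(i-2)\kappa>0$ for $1\le i\le r$. Taking $a_i=(2+\kappa)/p_i-1$ and $V=\rho_\sigma^{2+\kappa}$ gives a $C^1$ function with $\dot V\le-CV^{(2+2\kappa)/(2+\kappa)}$. Likewise, the controller of \cite{LHC} may be used with any $c>0$ and with positive degrees.
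\end{rem}

\subsection{Stabilization of the perturbed chain}

The following modification of the feedback is the one in \cite[Theorem 4]{LHC}.

\begin{theorem}\label{robust}
Take $\Sigma$, the gains, $C$ and $\rho_\sigma$ from Theorem \ref{main}. Let $\sigma\in\Sigma$ and $\mu,\nu\ge1$, and close the loop in \eqref{pert} with
\begin{equation}\label{urob}
u=\frac{\mu}{\gamma_m}\big(\omega_\sigma+\nu\bar\varphi\sign(\omega_\sigma)\big).
\end{equation}
Then every solution satisfies $\frac{d}{dt}\rho_\sigma\le-C\rho_\sigma^{1+\kappa}$ at almost every time at which $z\ne0$. The origin is globally asymptotically stable, and is reached in finite time if $\kappa<0$.
\end{theorem}

\begin{proof}
Where $e_r\ne0$, the feedback \eqref{urob} is continuous, has the sign of $-e_r$, and satisfies $\gamma|u|\ge l_r|N_r|+\bar\varphi$. Hence $\dot z_r=\varphi+\gamma u$ is admissible there. Where $e_r=0$, every value is admissible. Apply \eqref{decay} and Lemma \ref{lem}.
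\end{proof}

\begin{rem}
The left side of \eqref{decay} is affine in $u$. It is bounded above on the admissible half-line when $e_r\ne0$, and on the whole line when $e_r=0$. It follows that $\omega_\sigma\,\partial\rho_\sigma/\partial z_r\le0$, and that $\partial\rho_\sigma/\partial z_r=0$ where $e_r=0$. So $V_\kappa$ also satisfies the geometric condition required in \cite[Theorem 4]{LHC}.
\end{rem}

\section{Discussion of Special Cases}

In \cite{LHC}, two degrees are combined to obtain further properties. We indicate how these combinations work with the functions $\rho_\sigma$. Let $\sigma_1,\sigma_2\in\Sigma$ have degrees $\kappa_1,\kappa_2$. Write $\rho_j=\rho_{\sigma_j}$, and let $u_j$ be the feedback \eqref{urob} with $\sigma=\sigma_j$ and $\mu=\nu=1$. Given $A>0$, the \emph{switched controller} applies $u_1$ until the first time at which $\rho_2\le A$, and $u_2$ from then on.

By Theorem \ref{robust}, the state stays in $\{\rho_2\le A\}$ after the switch. The resulting trajectories therefore also solve the static switching law of the form used in \cite{LHC}. That law may have further Filippov solutions, which slide along or leave the surface $\{\rho_2=A\}$, and we make no claim about those.

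\subsection{Bounded controller with minimum amplitude at the origin}

\begin{cor}
Let $\kappa_1=-1/r<\kappa_2<0$, and let $A$ be so small that $|\omega_{\sigma_2}|\le l_r$ on $\{\rho_2\le A\}$. Then the switched controller steers \eqref{pert} to the origin in finite time, with $|u|\le(l_r+\bar\varphi)/\gamma_m$ and $\limsup_{z\to0}|u_2(z)|=\bar\varphi/\gamma_m$.
\end{cor}

\begin{proof}
Both phases take a finite time by Theorem \ref{robust}. Moreover $|\omega_{\sigma_1}|\le l_r$ everywhere, while $\omega_{\sigma_2}$ is continuous and vanishes at the origin.
\end{proof}

No amplitude below $\bar\varphi/\gamma_m$ can hold the state at the origin when $\varphi\equiv\bar\varphi$ and $\gamma\equiv\gamma_m$.

\subsection{Fixed-time controller}

\begin{cor}
Let $\kappa_1>0>\kappa_2$ and $A>0$, and put $E=\min\{\rho_1(z):\rho_2(z)\ge A\}>0$. From every initial state, the switched controller steers \eqref{pert} to the origin within the time
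\[
\frac{E^{-\kappa_1}}{\kappa_1C}+\frac{A^{|\kappa_2|}}{|\kappa_2|C}.
\]
\end{cor}

\begin{proof}
Before the switch, Theorem \ref{robust} and Lemma \ref{lem} give $E\le\rho_1(z(t))\le(\kappa_1Ct)^{-1/\kappa_1}$. This bounds the switching time by the first term. The second term is the bound of Lemma \ref{lem} for a state with $\rho_2\le A$.
\end{proof}

\section{Explicit Formulas and an Example}

In the setting of Theorem \ref{source}, even the Weierstrass theorem can be avoided. To obtain a function $\rho_\sigma$ of class $C^1$ away from the origin, the proof only needs $P_i$ to be continuous in $(\sigma,z)$ and $C^1$ in $z$, with gradient bounded on compact subsets of $\Sigma\times\R^i$. For $1\le i<r$, let $\theta_i=p_{i+1}/c\in(0,1]$ and define
\[
q_0=0,\qquad q_i=l_i^{1/\theta_i}\big(\pw{z_i}{c/p_i}+q_{i-1}\big),\qquad P_i=-q_i\,(1+q_i^2)^{(\theta_i-1)/2}.
\]
These functions have the required regularity because $c/p_i\ge1$. By induction, $v_i=-\pw{q_i}{\theta_i}$. With $s=(1+q_i^2)^{1/2}$, it follows that
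\[
|P_i-v_i|=|q_i|^{\theta_i}-|q_i|s^{\theta_i-1}\le s^{\theta_i-1}(s-|q_i|)\le1 .
\]
With this choice, the integrand defining $\rho$ in \eqref{rho} is explicit, and \eqref{gain} is a tuning rule.

As an example, take $r=2$, $c=1$ and $\kappa\in[-1/2,0]$, so that $\theta_1=1+\kappa\in[1/2,1]$. For $|z_1|\ge2$ we have $|N_1|\ge\sqrt2$, so $l_1=4$ satisfies \eqref{gain}. On $K_2$,
\[
|\partial P_1/\partial z_1|\le4^{1/\theta_1}\le16,\qquad |z_2|\le3+|P_1|\le3+|v_1|\le15,
\]
and hence $|\dot P_1|\le240$. Where $|y_2|\ge2$ we have $|e_2|\ge1$. The elementary inequality $|\pw{x}{a}-\pw{y}{a}|\ge2^{1-a}|x-y|^a$, with $a=1/\theta_1\in[1,2]$, then gives $|N_2|\ge(1/2)^{1+2\kappa}\ge1/2$. Thus $(l_1,l_2)=(4,490)$ works for all $\kappa\in[-1/2,0]$. These gains are conservative, since the constants in Step 1 were chosen for brevity.

\section{Conclusions}

The stabilization theorem of \cite{LHC}, including its uniformity in the degree, follows from the fact that the closed loop points into one box. The proof uses only the continuity, the sign and the homogeneity of the nested terms. It therefore covers every compact family of feedbacks \eqref{law} with $\kappa\ge-1/r$, as well as bounded matched perturbations. It does not address the search for small gains.

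\begin{thebibliography}{99}

\bibitem{BB} S.~P. Bhat and D.~S. Bernstein, ``Geometric homogeneity with applications to finite-time stability,'' \emph{Math. Control Signals Systems}, vol.~17, pp. 101--127, 2005.

\bibitem{Levant05} A.~Levant, ``Homogeneity approach to high-order sliding mode design,'' \emph{Automatica}, vol.~41, pp. 823--830, 2005.

\bibitem{CP} J.-M. Coron and L.~Praly, ``Adding an integrator for the stabilization problem,'' \emph{Systems Control Lett.}, vol.~17, pp. 89--104, 1991.

\bibitem{Hong} Y.~Hong, ``Finite-time stabilization and stabilizability of a class of controllable systems,'' \emph{Systems Control Lett.}, vol.~46, pp. 231--236, 2002.

\bibitem{LHC} S.~Laghrouche, M.~Harmouche, and Y.~Chitour, ``Stabilization of perturbed integrator chains using Lyapunov-based homogeneous controllers,'' arXiv:1303.5330, 2013.

\bibitem{HLCH} M.~Harmouche, S.~Laghrouche, Y.~Chitour, and M.~Hamerlain, ``Stabilisation of perturbed chains of integrators using Lyapunov-based homogeneous controllers,'' \emph{Int. J. Control}, vol.~90, pp. 2631--2640, 2017.

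\bibitem{CUB} Y.~Chitour, R.~Ushirobira, and H.~Bouhemou, ``Stabilization for a perturbed chain of integrators in prescribed time,'' arXiv:1908.06782, 2019.

\bibitem{APA} V.~Andrieu, L.~Praly, and A.~Astolfi, ``Homogeneous approximation, recursive observer design, and output feedback,'' \emph{SIAM J. Control Optim.}, vol.~47, pp. 1814--1850, 2008.

\bibitem{DLL} S.~Ding, A.~Levant, and S.~Li, ``Simple homogeneous sliding-mode controller,'' \emph{Automatica}, vol.~67, pp. 22--32, 2016.

\bibitem{CZM} E.~Cruz-Zavala and J.~A. Moreno, ``Homogeneous high order sliding mode design: a Lyapunov approach,'' \emph{Automatica}, vol.~80, pp. 232--238, 2017.

\bibitem{LevantQC} A.~Levant, ``Quasi-continuous high-order sliding-mode controllers,'' \emph{IEEE Trans. Automat. Control}, vol.~50, pp. 1812--1816, 2005.

\bibitem{Levant17} A.~Levant, ``Non-Lyapunov homogeneous SISO control design,'' in \emph{Proc. 56th IEEE Conf. Decision and Control}, 2017.

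\bibitem{WCM} W.~Weng, Y.~Chitour, and P.~Mason, ``Finite-time stabilization of linear systems via optimal control,'' arXiv:2607.22191, 2026.

\bibitem{TP} A.~Teel and L.~Praly, ``Tools for semiglobal stabilization by partial state and output feedback,'' \emph{SIAM J. Control Optim.}, vol.~33, pp. 1443--1488, 1995.

\bibitem{Rosier} L.~Rosier, ``Homogeneous Lyapunov function for homogeneous continuous vector field,'' \emph{Systems Control Lett.}, vol.~19, pp. 467--473, 1992.

\bibitem{Filippov} A.~F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Dordrecht: Kluwer, 1988.

\end{thebibliography}
\end{document}
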